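# Calibrating Dominating Sensors Without Labels: Tight Regret Rates Under a Bounded Density

Claude

*Autonomous unpublished manuscript*

## I. Problem Setup

Hanawal, Wang, Saligrama and Szepesvári [1] show that a learner who never sees a label can choose between a cheap and a costly sensor with regret $O(\sqrt{T\log T})$, provided the costly sensor is right whenever the cheap one is. Their Section VI asks the learner to set the sensors' decision thresholds as well, and gives no bound.

We determine the minimax regret of this calibration problem when dominance holds at every common threshold, the measurements have a bounded joint density, and only thresholded outputs are seen. With two sensors the regret is $\Theta(T^{4/5})$. This holds even if the second sensor is free and the best threshold is known to be $1/8$ or $7/8$. With a fixed number $K\ge3$ of sensors, the second having positive cost, the regret is $\Theta(T^{3/4})$. That rate would not improve if the true label came with the second sensor.

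In round $t$, a label $y_t\in\{0,1\}$ and measurements $z_t=(z_t^1,\dots,z_t^K)\in[0,1]^K$ are drawn from an unknown law $P$, independently of the past. At threshold $\eta\in[0,1]$, device $k$ outputs $\hat y_t^k(\eta)=\mathbf 1\{z_t^k>\eta\}$.

Before the round, the learner picks a *depth* $k$ and thresholds $\eta_1,\dots,\eta_k$. Its feedback and its unobserved loss are

$$H_t=\big(\hat y_t^1(\eta_1),\dots,\hat y_t^k(\eta_k)\big),\qquad \mathbf 1\{\hat y_t^k(\eta_k)\ne y_t\}+C_k. \tag{1}$$

The cumulative costs $0=C_1\le C_2\le\dots\le C_K\le1$ are known, and we write $c=C_2$. We call $\eta_k$ the *predicting threshold*.

**Optimal action in hindsight:** Put $\gamma_k(\eta)=\Pr\{\hat y^k(\eta)\ne y\}$, $\mu(k,\eta)=\gamma_k(\eta)+C_k$ and $\mu^*=\min_{k,\eta}\mu(k,\eta)$. The *gap* of an action is $\mu(k,\eta_k)-\mu^*$, which lies in $[0,2]$. The regret $R_T(\pi,P)$ of a policy $\pi$ is the expected sum of its gaps over $T$ rounds.

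**Assumptions:**

- **(A1)** For every $\eta$ and every $j<k$, almost surely $\hat y^j(\eta)=y\implies\hat y^k(\eta)=y$.
- **(A2)** The vector $z$ has a density bounded by $L$.

The learner knows $T$ and $L$. Throughout, $L\ge L_0:=K!\,8^K$, which leaves room for the lower-bound examples.

Assumption (A1) is our extension of the dominance condition of [1] to adjustable thresholds. Requiring dominance for unequal thresholds too would be degenerate. Device 1 is right on all positives at $\eta=0$ and on all negatives at $\eta=1$, so device 2 would have to be error-free at every threshold.

We also allow the learner a *shortlist* $\mathcal E\subset[0,1]$, promised to contain the threshold of some minimizer of $\mu$. The learner may still play any thresholds. Define

$$R_T^*(N)=\sup_{|\mathcal E|=N}\ \inf_\pi\ \sup_P R_T(\pi,P), \tag{2}$$

where $P$ ranges over the laws satisfying (A1), (A2) and the promise. The value $N=\infty$ stands for $\mathcal E=[0,1]$, that is, no promise. Clearly $R^*_T(N)$ is nondecreasing in $N$. For $K=2$ and $N=1$, fixing both devices at the listed threshold gives the problem solved in [1].

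**Reduction to orthant probabilities:** An *orthant* is a product $O=O_1\times\dots\times O_K$ in which each factor is a lower ray $[0,\eta_k]$ or an upper ray $(\eta_k,1]$. One round at depth $K$ reveals whether $z_t\in O$.

Under our assumptions $y=\mathbf 1\{z^1<z^K\}$ almost surely. Error rates are therefore determined by the law of $z$, but they involve the mass of a triangle, which has to be assembled from orthants. For $l<m<r$ let

$$p(l,m,r)=\Pr\{l<z^1\le m<z^K\le r\}.$$

Let $\mathcal I_j$ be the partition of $(0,1]$ into $2^j$ equal intervals $(l,r]$, and write $m$ for an interval's midpoint. Given a number of levels $J$, define

$$S(\eta)=\sum_{j<J}\ \sum_{(l,r]\in\mathcal I_j:\ r\le\eta}p(l,m,r), \tag{3}$$

$$D_k(\eta)=2\sum_{j<J}\ \sum_{(l,r]\in\mathcal I_j:\ m<\eta<r}p(l,m,\eta)+2\Pr\{z^k\le\eta<z^K\}-\Pr\{z^k\le\eta\}. \tag{4}$$

The inner sum in (4) has at most one term. Lemma 1 below shows that $2S+D_k$ approximates $\gamma_k$ up to a common additive constant. Lemma 2 writes $S$ and $D_k$ as linear combinations of orthant probabilities with known upper bounds.

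## II. Algorithm and Regret Bounds

Suppose $\theta=\sum_b a_bP(O^b)$, where the $O^b$ are orthants with known bounds $P(O^b)\le v^{(b)}$. Put $V=\sum_b|a_b|\sqrt{v^{(b)}}$. To *estimate $\theta$ to accuracy $\sigma$* means to observe each $O^b$ in

$$\Big\lceil V|a_b|\sqrt{v^{(b)}}/\sigma^2\Big\rceil \tag{5}$$

fresh rounds and substitute the empirical frequencies.

---

**Algorithm 1** Dyadic calibration

**Input:** $\varepsilon\in(0,1]$.

**Initialization:** Set $J=\lceil\log_2(L/\varepsilon)/(K-1)\rceil$. Let $G$ be whichever has fewer points: $\mathcal E$, or the uniform grid on $[0,1]$ with $\lceil L/\varepsilon\rceil+1$ points. Set $\mathcal A_0=\{1,\dots,K\}\times G$.

1. Estimate $S(1)$ to accuracy $\varepsilon$. Use the same frequencies in (3) to obtain $\hat S(\eta)$ for all $\eta$.
2. For $s=0,1,\dots$, while $|\mathcal A_s|>1$:
   - estimate $D_k(\eta)$ to accuracy $\sigma_s=(3/4)^s\varepsilon$ for each $(k,\eta)\in\mathcal A_s$;
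   - let $\mathcal A_{s+1}$ consist of the $\lceil|\mathcal A_s|/2\rceil$ pairs with the smallest $C_k+2\hat S(\eta)+\hat D_k(\eta)$.
3. Play the surviving pair in all remaining rounds.

---

We write $\asymp$ for equality up to positive constant factors.

**Theorem 1:** Let $K=2$, and assume (A1) and (A2) with $L\ge128$. For every $c\in[0,1]$, $2\le N\le\infty$ and $T\ge1$,

$$R_T^*(N)\asymp\min\{T,\ L^{2/5}T^{4/5}\}, \tag{6}$$

with absolute constants.

Thus a single extra candidate threshold can raise the regret from $O(\sqrt{T\log T})$ to order $T^{4/5}$. Further candidates cost only a constant factor.

### A. Regret Analysis

The three lemmas of this subsection hold for every $K\ge2$.

**Lemma 1:** Under (A2), assumption (A1) holds if and only if, almost surely, $z^1<\dots<z^K$ when $y=1$ and $z^1>\dots>z^K$ when $y=0$. Under both assumptions, each $\gamma_k$ is $L$-Lipschitz and

$$0\le\gamma_k(\eta)-\Pr\{y=0\}-2S(\eta)-D_k(\eta)\le2L\,2^{-J(K-1)}. \tag{7}$$

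*Proof:* Let $j<k$. If $y=1$ and $z^j>z^k$, or if $y=0$ and $z^j<z^k$, then the implication in (A1) fails at a rational threshold between the two values. So these events are null under (A1), and ties are null by (A2). The converse is immediate. The Lipschitz bound holds because $z^k$ has density at most $L$.

Next,

$$\gamma_k(\eta)=\Pr\{y=0\}+2\Pr\{y=1,\ z^k\le\eta\}-\Pr\{z^k\le\eta\},$$

and monotonicity gives

$$\Pr\{y=1,\ z^k\le\eta\}=\Pr\{z^1<z^K\le\eta\}+\Pr\{z^k\le\eta<z^K\}.$$

When $0<z^1<z^K$, exactly one dyadic interval satisfies $l<z^1\le m<z^K\le r$, namely the smallest one containing both values. Split $\Pr\{z^1<z^K\le\eta\}$ according to this interval. Levels below $J$ give the sums in (3) and (4). In the remaining cases all $K$ coordinates lie in one interval of $\mathcal I_J$, which has probability at most $2^J\cdot L2^{-JK}$. ∎

The next lemma explains why a third device helps: it makes the required orthants rare, so their frequencies have small variance.

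**Lemma 2:** If $r-l\le2^{-j}$, then $p(l,m,r)$ is a sum, with signs $\pm1$, of the probabilities of at most $K+2$ known orthants. Each probability is at most

$$v_j=\begin{cases}1&\text{if }K=2,\\ L\,2^{-j(K-1)}&\text{if }K\ge3.\end{cases}$$

*Proof:* For $K=2$, use inclusion–exclusion on the four corners of the rectangle.

For $K\ge3$, Lemma 1 shows that the event defining $p(l,m,r)$ is, up to a null set, the disjoint union of

$$F_i=\{l<z^1,\ z^i\le m<z^{i+1},\ z^K\le r\},\qquad 1\le i\le K-1.$$

For $2\le i\le K-2$, the event $F_i$ is an orthant. The other two events are differences of nested orthants:

$$F_1=\{z^1\le m<z^2,\ z^K\le r\}\setminus\{z^1\le l,\ m<z^2,\ z^K\le r\},$$

$$F_{K-1}=\{l<z^1,\ z^{K-1}\le m<z^K\}\setminus\{l<z^1,\ z^{K-1}\le m,\ r<z^K\}.$$

Each of these $K+1$ orthants forces an increase between two consecutive coordinates. On it, $z$ is almost surely increasing, and so a specified set of $K-1$ coordinates lies in $(l,r]$. Now apply (A2). ∎

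**Lemma 3:** Let

$$V_1=(K+2)\sum_{j<J}2^j\sqrt{v_j},\qquad V_2=3+2(K+2)\sum_{j<J}\sqrt{v_j}.$$

Algorithm 1 has regret at most $2n+23\varepsilon T$, where

$$n=\frac{V_1^2}{\varepsilon^2}+(K+2)2^J+K|G|\Big(\frac{18V_2^2}{\varepsilon^2}+4(K+2)J+8\Big). \tag{8}$$

*Proof:* Rule (5) gives an unbiased estimate with variance at most $\sigma^2$. It uses at most $V^2/\sigma^2$ rounds, plus one round per orthant.

Step 1 has $V\le V_1$ and accounts for the first two terms of (8). Each estimate in step 2 has $V\le V_2$ and at most $(K+2)J+2$ orthants. While the loop runs, $|\mathcal A_s|\le2K|G|2^{-s}$. Since $\sum_s2^{-s}(16/9)^s=9$, step 2 accounts for the last term.

It remains to show that the survivor has expected gap at most $23\varepsilon$. For this purpose, let steps 1 and 2 finish even if they pass the horizon.

Order the terms of $S(1)$ by right endpoint. Every $S(\eta)$ is then a partial sum, and the errors of the terms are independent and centered. Doob's $L^2$ inequality gives $\mathbb E\xi\le2\varepsilon$, where $\xi=\sup_\eta|\hat S(\eta)-S(\eta)|$.

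Condition on step 1. Put $f(k,\eta)=C_k+2\hat S(\eta)+D_k(\eta)$ and $f_s=\min_{\mathcal A_s}f$. Let $b$ attain $f_s$, and let $e_a$ be the estimation error for the pair $a$ in stage $s$. If $b$ is discarded, every survivor $a$ satisfies $f(a)\le f(b)+|e_a|+|e_b|$. Averaging over the survivors gives

$$f_{s+1}\le f_s+|e_b|+\frac2{|\mathcal A_s|}\sum_{a\in\mathcal A_s}|e_a|.$$

This also holds if $b$ is kept. The samples in each stage are fresh, so $\mathbb E[f_{s+1}-f_s]\le3\sigma_s$. Hence the final pair $\hat a$ satisfies $\mathbb E[f(\hat a)-f_0]\le12\varepsilon$.

By (7) and the choice of $J$,

$$\mu(\hat a)-\min_{\mathcal A_0}\mu\le f(\hat a)-f_0+4\xi+2\varepsilon.$$

Finally, $\min_{\mathcal A_0}\mu\le\mu^*+\varepsilon$, by the promise or by the Lipschitz bound. The expected gap is therefore at most $(12+8+2+1)\varepsilon$. ∎

*Proof of Theorem 1, upper bound:* If $T\le L^2$, use the trivial bound $2T$. Otherwise take $\varepsilon=(L^2/T)^{1/5}$. We have $2^J\le2L/\varepsilon$, $|G|\le3L/\varepsilon$, $V_1\le8L/\varepsilon$ and $V_2^2=(8J+3)^2=O(L/\varepsilon)$. Thus $n=O(L^2/\varepsilon^4)=O(\varepsilon T)$, and Lemma 3 applies. ∎

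### B. Lower Bound

We use the following standard facts [2, Chapters 14–15].

- On a finite set, $\mathrm{KL}(p\|q)\le\sum_x(p_x-q_x)^2/q_x$.
- The divergence between the laws of a policy's history is the expected sum of the one-round feedback divergences.
- For every event $F$, $|P(F)-Q(F)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ (Pinsker) and $P(F^c)+Q(F)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Bretagnolle–Huber).

We give the construction for $K\in\{2,3\}$, since Section III reuses it. Put $U=[\frac14,\frac34]$ and $W=[\frac38,\frac58]$, and let $\Lambda$ be the set of strictly monotone vectors.

**The background law:** To *draw $z$ from an interval* means to take $K$ independent uniform points in it and sort them, increasingly if $y=1$ and decreasingly if $y=0$. Under $P_0$ the label is a fair coin, and $z$ is drawn from an interval chosen as follows.

| Probability given $y$ | $y=1$ | $y=0$ |
|---|---|---|
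| $1/2$ | $[7/8,1]$ | $[0,1/8]$ |
| $1/3$ | $[1/8,1/4]$ | $[3/4,7/8]$ |
| $1/6$ | $U$ | $U$ |

The density of $z$ is at most $L_0/4$. On $U^K\cap\Lambda$ it equals $2/3$ for $K=2$ and $4$ for $K=3$.

A threshold below $1/4$ misclassifies the negatives of the last two rows, and a threshold above $3/4$ misclassifies their positives. A threshold in $U$ misclassifies the whole second row. So, for every device,

$$\gamma_k\ge\tfrac14\ \text{everywhere},\qquad\gamma_k(\tfrac18)=\gamma_k(\tfrac78)=\tfrac14,\qquad\gamma_k\ge\tfrac13\ \text{on }U. \tag{9}$$

**The cycles:** Cut an interval $I\subset W$ into $2K-1$ equal pieces, numbered from the left. A tuple of piece numbers names a cube in $I^K$. Under $Q_I^+$, the vector $z$ is uniform on the union of the three cubes

$$(1,2),\ (2,3),\ (3,1)\quad\text{if }K=2,\qquad\qquad(1,2,3),\ (3,4,5),\ (5,3,1)\quad\text{if }K=3.$$

The label is $1$ on the first two cubes and $0$ on the third. Obtain $Q_I^-$ by reversing the order of the coordinates and flipping the label. Both laws satisfy (A1).

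The label $1$ has probability $2/3$ under $Q_I^+$ and $1/3$ under $Q_I^-$. However, each single coordinate has the same law under both. Hence $Q_I^+(O)=Q_I^-(O)$ unless at least two of the $K$ thresholds of the orthant $O$, counted with multiplicity, lie in the interior of $I$. Since $K\le3$:

$$\text{in a partition of }W\text{ into intervals, at most one }I\text{ has }Q_I^+(O)\ne Q_I^-(O). \tag{10}$$

**Lemma 4:** Let $Q^\pm=\sum_Iw_IQ_I^\pm$ be finite mixtures with the same weights. Suppose that every orthant satisfies

$$|Q^+(O)-Q^-(O)|\le\rho\sqrt{P_0(O)}. \tag{11}$$

For $0<\beta\le1/10$, put $P^\pm=(1-\beta)P_0+\beta Q^\pm$. Both laws have an optimal threshold in $\{1/8,7/8\}$, and every policy satisfies

$$\max_\pm R_T(\pi,P^\pm)\ge\min\Big\{\frac g{9\beta^2\rho^2},\ \frac{\beta T}{66}\Big\}, \tag{12}$$

where $g=1/24$ for $K=2$ and $g=c$ for $K=3$.

*Proof:* Under $Q^+$, thresholds below $1/4$ have error $1/3$ and thresholds above $3/4$ have error $2/3$. Combining this with (9) gives the following facts under $P^+$.

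- The pair $(1,\frac18)$ is optimal, with $\mu^*=(1-\beta)/4+\beta/3$.
- A predicting threshold in $U$ has gap at least $(1-5\beta)/12\ge1/24\ge\beta/3$.
- A predicting threshold above $3/4$ has gap at least $\beta/3$.
- An action of depth at least two has gap at least $c$.

The mirror statements hold under $P^-$, where $(1,\frac78)$ is optimal.

Call an action *informative* if its feedback laws under $P^+$ and $P^-$ differ. Such an action has at least two thresholds in $W$. So its depth is at least two, and for $K=2$ its predicting threshold lies in $W$. In both cases its gap is at least $g$.

Any feedback is a function of a partition of the cube into at most eight orthants. By (11), its divergence is at most

$$\sum_O\frac{\beta^2\big(Q^+(O)-Q^-(O)\big)^2}{(1-\beta)P_0(O)}\le9\beta^2\rho^2,$$

where orthants with $P_0(O)=0$ contribute zero.

If the expected number of informative rounds under $P^+$ is at least $1/(9\beta^2\rho^2)$, the first term of (12) is a lower bound. Otherwise the two laws of the history have divergence at most $1$. Let $F$ be the event that at least $T/2$ predicting thresholds are below $1/4$. Then

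$$R_T(\pi,P^+)+R_T(\pi,P^-)\ge\frac{\beta T}6\big(P^+(F^c)+P^-(F)\big)\ge\frac{\beta T}{12e}.$$

Since $24e<66$, this gives the second term. ∎

*Proof of Theorem 1, lower bound:* Set

$$\beta=\min\{1/10,\ (L^2/T)^{1/5}\},\qquad M=\lfloor L/(96\beta)\rfloor\ge L/(192\beta).$$

Cut $W$ into $M$ equal intervals and give each the weight $1/M$. The density of $Q^\pm$ is at most $48M$. So the density of $P^\pm$ is at most $L/4+L/2$, and (A2) holds.

By (10), $|Q^+(O)-Q^-(O)|\le1/M$. The difference is zero unless $O$ meets $W^2$. In that case each factor of $O$ contains $[\frac14,\frac38]$ or $[\frac58,\frac34]$, so $P_0(O)\ge\frac23\cdot\frac1{64}=\frac1{96}$. Therefore (11) holds with $\rho=10/M\le1920\beta/L$.

Lemma 4 now bounds $R_T^*(2)$ from below by an absolute constant times $\min\{L^2/\beta^4,\ \beta T\}$. By the choice of $\beta$, this minimum equals $\beta T$, which is at least $\frac1{10}\min\{T,L^{2/5}T^{4/5}\}$. ∎

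**Corollary 1:** Let $K=2$. Over the laws that satisfy (A1) and have a density, with no common bound on it, the minimax regret is $\Theta(T)$.

*Proof:* Take $L=\max\{128,\sqrt T\}$ in Theorem 1. ∎

## III. Extension to Three or More Devices

Write

$$\Phi_N(T)=\min\{N^{1/3}T^{2/3},\ T^{3/4}\}.$$

In this section the implied constants depend only on $K$, $L$ and $c$, and $T_0$ is an absolute constant.

**Theorem 2:** Let $K\ge3$ and $c>0$, and assume (A1) and (A2) with $L\ge L_0$. For all $2\le N\le\infty$ and $T\ge T_0$,

$$R_T^*(N)\asymp\begin{cases}\Phi_N(T)+(T\log T)^{2/3}&\text{if }K=3,\\ \Phi_N(T)&\text{if }K\ge4.\end{cases} \tag{13}$$

To measure the cost of having no labels, we compare with a learner that can buy them.

**Theorem 3:** Let $K\ge2$ and $c>0$, and assume (A1) and (A2) with $L\ge L_0$. Suppose that $y_t$ is also revealed after every round of depth at least two. For all $2\le N\le\infty$ and $T\ge16$, the minimax regret (2) is then $\asymp\Phi_N(T)$.

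For fixed $K$, $L\ge L_0$ and $c>0$, the three theorems give these orders of regret.

| | $K=2$ | $K=3$ | $K\ge4$ | With purchased labels |
|---|---|---|---|---|
| Fixed $N\ge2$ | $T^{4/5}$ | $(T\log T)^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
| No shortlist | $T^{4/5}$ | $T^{3/4}$ | $T^{3/4}$ | $T^{3/4}$ |

Four devices match the rate with purchased labels for every $N\ge2$. Three devices match it exactly when $N$ is at least of order $\log^2T$.

### A. Regret Analysis

*Proof of the upper bounds in Theorems 2 and 3:* For Theorem 2, put

$$\kappa=\min\{N,T^{1/4}\}+\mathbf 1\{K=3\}\log^2T.$$

The right side of (13) is $\asymp\kappa^{1/3}T^{2/3}$. If $\kappa\ge T$, the bound is trivial. Otherwise run Algorithm 1 with $\varepsilon=(\kappa/T)^{1/3}$.

We have $J=O(\log T)$, $2^J=O(1/\varepsilon)$ and $V_2=O(1)$. Moreover,

$$V_1=(K+2)\sqrt L\sum_{j<J}2^{-j(K-3)/2},$$

which is $O(J)$ for $K=3$ and $O(1)$ for $K\ge4$. So $V_1^2=O(\kappa)$.

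If $N\le T^{1/4}$, then $|G|\le N\le\kappa$. Otherwise $\varepsilon\ge T^{-1/4}$, and $|G|\le3L/\varepsilon\le3L\kappa$. Hence $n=O(\kappa/\varepsilon^2)=O(\varepsilon T)$, and Lemma 3 gives the claim.

For Theorem 3, take $\kappa=\min\{N,T^{1/4}\}$ and skip step 1. In step 2, estimate $\mu(k,\eta)$ directly from $\lceil\sigma_s^{-2}\rceil$ labelled rounds at depth $K$, with all thresholds equal to $\eta$. The halving argument of Lemma 3 gives $O(|G|/\varepsilon^2)$ exploration rounds and expected final gap $O(\varepsilon)$, as required. ∎

### B. The Logarithm for Three Devices

We place cycles at $J$ different scales. All scales bias the label in the same direction, but each orthant is sensitive mainly to the scales near one value. The following geometric bound makes this precise. Write $u(O)=\mathrm{vol}(O\cap U^3\cap\Lambda)$, so that $P_0(O)\ge4u(O)$.

**Lemma 5:** For every orthant $O\subset[0,1]^3$ and every interval $I\subset W$ of length $h$,

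$$\mathrm{vol}(O\cap I^3\cap\Lambda)\le\min\{h^3,\ 1024\,h\,u(O)\}.$$

*Proof:* The bound $h^3$ is clear. For the other bound we may assume that $O$ meets $W^3$. Then each lower ray among its factors contains $[\frac14,\frac38]$, and each upper ray contains $[\frac58,\frac34]$.

Suppose that $O_1$ and $O_3$ are both lower rays. Project the increasing part of $O\cap I^3$ onto $(z^2,z^3)$, and call the image $B$. That part has volume at most $h\cdot\mathrm{area}(B)$. The set $(\frac14,\frac38)\times B$ lies in the increasing part of $O\cap U^3$ and has volume $\mathrm{area}(B)/8$. Treat the decreasing part in the same way, with $z^1$ and $z^3$ exchanged. Adding the two estimates gives the bound $8h\,u(O)$.

If $O_1$ and $O_3$ are both upper rays, the same argument applies with the largest coordinate moved into $(\frac58,\frac34)$.

In the remaining case, one of $O_1,O_3$ is a lower ray and the other is an upper ray. Then $O$ contains a cube whose first and third factors are $[\frac14,\frac38]$ and $[\frac58,\frac34]$ in some order, and whose second factor is one of these two intervals. Half of this cube lies in $\Lambda$. Hence $u(O)\ge1/1024$, and $h^3\le1024\,h\,u(O)$. ∎

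*Proof of the $(T\log T)^{2/3}$ lower bound in Theorem 2:* Put

$$\beta=(\log^2T/T)^{1/3},\qquad J=\lfloor\log_4(1/\beta)\rfloor.$$

For $T\ge T_0$ we have $\beta\le1/10$ and $J\asymp\log T$. For each $0\le j<J$, cut $W$ into $2^j$ intervals of length $h_j=2^{-j}/4$. Give each of them the weight $4h_j/J$. These weights sum to one.

On an interval $I$ of length $h$, each of $Q_I^\pm$ has density $125/(3h^3)$ on a subset of $I^3\cap\Lambda$. So the density of $\beta Q^\pm$ is at most

$$\frac{500\beta}{3J}\sum_{j<J}h_j^{-2}\le1000\,\beta\,4^J\le1000.$$

The density of $P_0$ is at most $768$ and $L_0=3072$, so $P^\pm$ satisfy (A2).

Fix an orthant $O$. By (10), at most one interval per scale contributes to $Q^+(O)-Q^-(O)$. Lemma 5 therefore gives

$$|Q^+(O)-Q^-(O)|\le\frac{500}{3J}\sum_{j<J}\min\Big\{h_j,\ \frac{1024\,u(O)}{h_j}\Big\}.$$

Put $x=32\sqrt{u(O)}$. The terms with $h_j\le x$ sum to at most $2x$, as do the terms with $h_j>x$, because both form geometric series. Since $u(O)\le P_0(O)/4$, condition (11) holds with $\rho=11000/J$.

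By Lemma 4, $R_T^*(2)$ is at least a constant times $\min\{cJ^2/\beta^2,\ \beta T\}$. Both terms have order $(T\log T)^{2/3}$. ∎

### C. The Cost of Searching for a Threshold

The lower bound in Theorem 3 also applies to a learner without labels, so proving it completes Theorem 2.

*Proof of Theorem 3, lower bound:* Put

$$M=\min\{N,\lfloor T^{1/4}\rfloor\}\ge2,\qquad w=\frac1{4M},\qquad\delta=\frac14\Big(\frac MT\Big)^{1/3}.$$

Since $M^4\le T$, we have $\delta\le w\le1/8$. Cut $W$ into open intervals $I_1,\dots,I_M$ of length $w$, and take their midpoints as the shortlist.

Let $\psi_0=0$. For $i\ge1$, let $\psi_i$ equal $-\delta/(2w)$ on the left half of $I_i$, $+\delta/(2w)$ on its right half, and zero elsewhere. Define $\nu_i$ as the following mixture.

- With probability $1-c$, the item is *easy*. Its label is a fair coin, and $z$ is drawn from $[\frac78,1]$ if $y=1$ and from $[0,\frac18]$ if $y=0$.
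- With probability $c$, the item is *hard*. Then $z^1$ is uniform on $U$ and $\Pr\{y=1\mid z^1\}=\frac12+\psi_i(z^1)$. Given $y$, the other $K-1$ coordinates are independent of $z^1$. They are uniform points of $[\frac78,1]$ sorted increasingly if $y=1$, and uniform points of $[0,\frac18]$ sorted decreasingly if $y=0$.

These laws satisfy (A1) and have densities at most $L_0$.

Write $\Psi_i(\eta)=\int_0^\eta\psi_i$. Under $\nu_i$,

$$\gamma_1(\eta)=c/2+4c\Psi_i(\eta)\ \text{ on }U,\qquad\gamma_1(\eta)\ge c/2\ \text{ elsewhere}.$$

For $i\ge1$, the function $\Psi_i$ vanishes outside $I_i$ and reaches its minimum $-\delta/4$ at the midpoint. Every action of depth at least two has mean loss at least $c$. It follows that:

- the shortlist promise holds under every $\nu_i$;
- under $\nu_0$, each action of depth at least two has gap at least $c/2$;
- under $\nu_i$ with $i\ge1$, each action has gap at least $c\delta$, unless it has depth one and threshold in $I_i$.

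Feedback at depth one has the same law under all $\nu_i$. At greater depth, give the learner more: the item's type, $y$, the first bit, and $z^2,\dots,z^K$. Only the law of $(y,\hat y^1(\eta_1))$ on hard items contributes to the divergence between $\nu_0$ and $\nu_i$, and only when $\eta_1\in I_i$. In that case its four probabilities are at least $1/8$ under $\nu_0$, and each moves by at most $\delta/2\le1/16$. The one-round divergence is thus at most $16c\delta^2$.

Among the rounds with $\eta_1\in I_i$, let $A_i$ count those of depth at least two and $B_i$ those of depth one. Write $R_0=R_T(\pi,\nu_0)$. Then $\sum_i\mathbb E_0A_i\le2R_0/c$ and $\sum_iB_i\le T$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_{i=1}^M\mathbb E_iB_i\le\frac TM+\frac TM\sum_{i=1}^M\sqrt{8c\delta^2\,\mathbb E_0A_i}\le\frac T2+4T\delta\sqrt{\frac{R_0}M}.$$

So either $R_0\ge M/(256\delta^2)$, or some $i$ has $\mathbb E_iB_i\le3T/4$ and hence $R_T(\pi,\nu_i)\ge c\delta T/4$. In both cases some law forces regret at least

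$$\frac c{16}M^{1/3}T^{2/3}\ge\frac c{32}\Phi_N(T).\qquad∎$$

## IV. Relationship to Sensor Selection and Bilateral Trade

The model of [1] was developed for cascades in [3] and [4], and for contexts in [5]. The worst-case rates stated in [4] are $\tilde O(\sqrt T)$ under strong dominance and $\tilde O(T^{2/3})$ under weak dominance. These papers select among fixed predictors. Their results do not cover calibration, because two settings of one device need not be ordered by dominance and cannot be observed on the same item. To our knowledge, no regret bound was known for the problem studied here. The exponents $4/5$ and $3/4$ do not occur in the classification of finite partial monitoring games [6].

The closest technical work concerns bilateral trade. Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi [7] study two threshold bits under a bounded joint density and obtain the rate $T^{3/4}$, up to logarithms. Two ideas used here appear in that paper. Section III-C follows their scheme of many costly probes, each informative about one candidate. Our cycles resemble their pair of three-square distributions with equal marginals, which they take from their earlier work and use against learners that post a single price.

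In bilateral trade, the objective has a bounded unbiased estimator when two prices are allowed. Here the objective contains the mass of a triangle, and Theorem 1 shows that the same kind of feedback leads to a polynomially worse rate. The new steps are the repetition of small cycles along the diagonal, their superposition across scales, and the use of intermediate devices to create rare orthants.

Castiglioni, Lunghi and Marchesi [8], [9] study the estimation of multivariate distribution functions from threshold queries, and the optimization of objectives built from them. Their targets are values of the distribution function, each of which can be sampled in one round.

Step 2 of Algorithm 1 is the median elimination method of Even-Dar, Mannor and Mansour [10], analysed here in expectation. Rule (5) is Neyman allocation, and the dyadic decomposition of a triangle is classical.

For $K\ge3$, we have not determined the dependence on $K$, $L$ and $c$, or the rate when $c=0$.

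---

[1] M. Hanawal, J. Wang, V. Saligrama and C. Szepesvári. Label prediction under partial monitoring. Manuscript.

[2] T. Lattimore and C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.

[3] M. Hanawal, C. Szepesvári and V. Saligrama (2016). Sequential learning without feedback. arXiv:1610.05394.

[4] A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama (2019). Online algorithm for unsupervised sensor selection. AISTATS. arXiv:1901.04676.

[5] A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama (2020). Online algorithm for unsupervised sequential selection with contextual information. NeurIPS. arXiv:2010.12353.

[6] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári (2014). Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research* 39(4).

[7] N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi (2023). Repeated bilateral trade against a smoothed adversary. COLT. arXiv:2302.10805.

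[8] M. Castiglioni, A. Lunghi and A. Marchesi (2026). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

[9] M. Castiglioni, A. Lunghi and A. Marchesi (2026). Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258.

[10] E. Even-Dar, S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.
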